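# A Polynomial-Time Approximation Scheme for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a randomized quantizer \(Z\) of a feature \(X\) for predicting a label \(Y\) under the logarithmic loss. The alphabets are finite and of any size, the joint law is given as a table, and the rate of \(Z\) is measured by \(I(X;Z)\). This is the information bottleneck problem. For fixed \(\beta,\varepsilon>0\), we minimize \(I(X;Z)+\beta I(X;Y\mid Z)\) within a factor \(1+\varepsilon\) in deterministic polynomial time. A randomized version matches any achievable pair of rate and lost information within a factor \(1+\varepsilon\) in each coordinate, up to an inverse-polynomial additive error. The degree of the polynomial depends on \(\varepsilon\), and no fully polynomial scheme exists unless P = NP. The method also approximates \(\ell_p\to\ell_q\) norms of nonnegative \(n\times n\) matrices within \(n^{\varepsilon}\), and likewise for nonnegative tensors of fixed order.

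## 1 Introduction

A classifier often has to work from a compressed version \(Z\) of the feature \(X\). In decentralized detection, for instance, \(Z\) is the message that a sensor can afford to send [Tsi93]. Once a loss \(\Phi\) is chosen, the value of \(Z\) is the amount by which it lowers the Bayes \(\Phi\)-risk. This amount is a generalized \(f\)-divergence between the class-conditional laws of \(Z\).

Two losses rank quantizers in the same way under all distributions exactly when their functions \(f\) agree up to a positive factor and an affine term. This was shown for two classes in [NWJ09]. The multi-class case is the subject of the report from which we start, whose results appear in expanded form in [DKR18]. These results identify the objective that a loss assigns to a quantizer. They leave open whether that objective can be optimized, since a convex surrogate makes only the choice of the classifier convex.

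Suppose that the cost of a quantizer is its rate \(I(X;Z)\). For the 0-1 loss, \(Z\) may be taken to be the predicted label, and the design is a convex rate-distortion problem [Bla72]. For the logarithmic loss, the predictions range over a simplex, and we obtain the information bottleneck [WW75, TPB99]. This problem is not convex in the quantizer. The alternating iteration of [TPB99] has no global guarantee, and discretizing the simplex takes time exponential in the number of labels.

More is known when the number of output symbols is constrained instead. That problem can be solved exactly for binary labels [KY14], has an \(O(\log n)\)-approximation for \(n\) equally likely feature values [CM08], and is APX-hard [CL18]. For the rate-constrained problem with both alphabets unbounded, we know of no earlier polynomial-time guarantee approaching the optimum.

Our main result, Theorem 4.1, is such a guarantee. We replace the unknown optimal quantizer by a bounded number of exemplars, which are feature values drawn from its cell. An exemplar is drawn conditionally on a simulated label, and this operation is nested. The laws of the exemplars satisfy a system of convex constraints. We show that from *any* solution of the system, a mixture of exemplar lists is nearly as good as the optimal quantizer.

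Several ingredients have precedents. Drawing a conditionally independent copy is the device behind the non-Shannon inequalities of [ZY98]. Rounding a hierarchy by conditioning, with an entropy potential, appears in [BRS11, BKS14]. Tree-shaped local witnesses are used for dense subgraphs in [BCC+10]. Using a batch of labels as a representation, which we do in Lemma 2.1, appears in the rate-distortion bounds of [JZV22]. Our contribution is the convex program of §3 and its rounding.

## 2 Quantizers with an information constraint

Let \(X\in\mathcal X\) and \(Y\in\mathcal Y=\{1,\dots,k\}\), with \(|\mathcal X|=n\ge2\). The input consists of the law of \(X\) and the conditional laws \(p(\cdot\mid x)\) of \(Y\), all rational. Logarithms are natural.

A *quantizer* is a Markov kernel \(Q(z\mid x)\) with finite range. We identify it with its output \(Z\), which is independent of \(Y\) given \(X\). Under the logarithmic loss, the Bayes risk given \(Z\) is \(H(Y\mid Z)\), and the statistical information is \(I(Y;Z)\). If \(\pi\) is the law of \(Y\), this is the generalized \(f\)-divergence with
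\[
f(t_1,\dots,t_{k-1})=\sum_{c=1}^k\pi_ct_c\log\frac{t_c}{\sum_{c'}\pi_{c'}t_{c'}},\qquad t_k=1 .
\]
The excess risk caused by quantization is the *lost information*
\[
I(X;Y\mid Z)=H(Y\mid Z)-H(Y\mid X)=I(X;Y)-I(Y;Z).
\]

We need two simple facts, whose proofs are in the appendix. The first concerns labels simulated from \(X\).

**Lemma 2.1.** Let \(W\) be a quantizer. Given \((X,W)\), let \(Y^m=(Y_1,\dots,Y_m)\) be independent draws from \(p(\cdot\mid X)\), also independent of \(Y\). Then
\[
m\,I(X;Y\mid W,Y^{m-1})\le I(X;Y^m\mid W)\le m\,I(X;Y\mid W).
\]

The second says that a kernel with a very large range can be replaced by one that we can write down. We use \(I_\nu\) for mutual information when \(X\) has law \(\nu\).

**Lemma 2.2.** Suppose that the kernel of \(Z\) can be sampled and evaluated in polynomial time, and let \(\gamma\in(0,1)\). In time polynomial in the input length and \(1/\gamma\), one can construct the matrix of a kernel \(\widetilde Z\) such that, with probability at least \(9/10\),
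\[
|I_\nu(X;\widetilde Z)-I_\nu(X;Z)|\le\gamma\qquad\text{for every law }\nu\text{ on }\mathcal X .
\]

By averaging over conditional laws of \(X\), the same bound holds after conditioning on any variable that is independent of the kernel's output given \(X\).

## 3 Correspondence between quantizers and a convex program

**Definition.** A *recipe* is a finite, possibly empty, sequence of steps. A *step* is either the symbol \(\star\) or an expression \([v]\), where \(v\) is a recipe.

We write \(\varnothing\) for the empty recipe and \(sv\) for the concatenation of \(s\) and \(v\). Every nonempty recipe has exactly one of the forms \(s\star\) and \(s[v]\). The *size* \(|s|\) is the number of stars plus the number of bracket pairs, and \(\ell(s)\) is the number of stars.

A recipe describes how to draw a list \(W_s\in\mathcal X^{\ell(s)}\) of exemplars from a quantizer \(U\). The joint law of \((U,X,W_s)\) is defined by induction on size. The list \(W_\varnothing\) is empty, and \(W_{s\star}=(W_s,X)\).

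For \(s[v]\), write \(W_{sv}=(W_s,V_0)\). Adjoin a fresh label \(Y\sim p(\cdot\mid X)\), and let \(\kappa(\cdot\mid U,W_s,Y)\) be the conditional law of \(V_0\). Now start again from \((U,X,W_s)\), draw a fresh label \(Y\), and draw \(V\) from \(\kappa(\cdot\mid U,W_s,Y)\). Set \(W_{s[v]}=(W_s,V)\) and discard the label. Thus \([v]\) draws the exemplars of \(v\) with access to \(X\) only through \((U,W_s)\) and one label.

The program records properties of these lists without mentioning \(U\). Fix an integer \(N\). For each recipe \(s\) with \(|s|\le N\), its variables are

- a law \(P_s\) of a pair \((X,W)\in\mathcal X\times\mathcal X^{\ell(s)}\);
- numbers \(h_s,d_s\in[0,\lceil\log n\rceil]\), which stand for \(H(X\mid U,W_s)\) and \(I(X;Y\mid U,W_s)\).

For each recipe \(s[v]\) of size at most \(N\), there is also a law \(\Pi_{s,v}\) of
\[
(X,Y,W,V)\in\mathcal X\times\mathcal Y\times\mathcal X^{\ell(s)}\times\mathcal X^{\ell(v)}.
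\]
Put \(\bar P_s(x,y,w)=P_s(x,w)p(y\mid x)\). The following constraints are imposed whenever the recipes involved have size at most \(N\).

**(C1)** \(P_s\) is the marginal of \(P_{sv}\) on \(X\) and the first \(\ell(s)\) exemplars. Also \(h_{sv}\le h_s\) and \(d_{sv}\le d_s\).

**(C2)** Under \(P_{s\star}\) the last exemplar equals \(X\), and \(d_{s\star}=0\).

**(C3)** Under \(\Pi_{s,v}\), the triple \((X,Y,W)\) has law \(\bar P_s\), the triple \((X,W,V)\) has law \(P_{s[v]}\), and \((Y,W,V)\) has the same law as under \(\bar P_{sv}\).

**(C4)** \(h_s\le H_{P_s}(X\mid W)\).

**(C5)** \(h_s-h_{s[v]}+I_{\Pi_{s,v}}(Y;V\mid X,W)\le d_s-d_{sv}\).

The constraints (C1)–(C3) are linear. Conditional entropy is concave in the joint law, so (C4) is convex. Under (C3),
\[
I_{\Pi_{s,v}}(Y;V\mid X,W)=\sum_xP_\varnothing(x)H(p(\cdot\mid x))-H_{\Pi_{s,v}}(Y\mid X,W,V),
\tag{1}
\]
so (C5) is convex too. This holds whether the law \(P_\varnothing\) of \(X\) is fixed or left as a variable.

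Call a point *\(\xi\)-feasible* if it satisfies (C4) and (C5) up to an additive error \(\xi\ge0\), and all other constraints exactly.

**Lemma 3.1.** Fix \(N\), and consider the program with \(P_\varnothing\) either fixed or free. In time polynomial in the input length and \(\log(1/\xi)\), one can find a \(\xi\)-feasible point at which a given linear objective is no more than \(\xi\) worse than its optimum. Further linear inequalities may be added, provided the program remains feasible. They are then met within \(\xi\).

The next two propositions give the two directions of the correspondence.

**Proposition 3.2.** For every law of \(X\) and every quantizer \(U\), there is a feasible point with \(P_\varnothing\) equal to that law, \(h_\varnothing=H(X\mid U)\) and \(d_\varnothing=I(X;Y\mid U)\).

**Proof.** Let \(P_s\) be the law of \((X,W_s)\), and let \(\Pi_{s,v}\) be the law of \((X,Y,W_s,V)\) in the construction of \(W_{s[v]}\). Put \(h_s=H(X\mid U,W_s)\) and \(d_s=I(X;Y\mid U,W_s)\), with a fresh label \(Y\).

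By construction, \((U,W_s,Y,V)\) and \((U,W_s,Y,V_0)\) have the same law. This gives the last part of (C3). The rest of (C1)–(C4) follows from the construction and the fact that conditioning reduces entropy.

Since \(V\) is independent of \(X\) given \((U,W_s,Y)\),
\[
\begin{aligned}
d_s-d_{sv}&=I(Y;V\mid U,W_s)=I(X,Y;V\mid U,W_s)\\
&=h_s-h_{s[v]}+H(Y\mid X)-H(Y\mid U,X,W_s,V).
\end{aligned}
\]
Dropping \(U\) can only increase the last entropy. Together with (1), this gives (C5). ∎

For rational \(\varepsilon\in(0,1)\), let \(T\) be the least integer with \((1+\varepsilon)^T\ge1+1/\varepsilon\), and put
\[
K=\lceil2/\varepsilon^3\rceil,\qquad N=(2K)^T .
\tag{2}
\]

**Proposition 3.3.** Take any \(\xi\)-feasible point of the program with \(N\) as in (2). Let \(X\sim P_\varnothing\) and \(\rho=H(X)-h_\varnothing\). Let \(J\in\{1,\dots,T\}\) be independent of \((X,Y)\), with
\[
\mathbb P(J\ge j)=(1+\varepsilon)^{1-j},\qquad 1\le j\le T.
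\]
There are recipes \(s_1,\dots,s_T\) such that the quantizer \(Z=(J,W)\), with \(W\) drawn from \(P_{s_J}(\cdot\mid X)\), satisfies
\[
H(X\mid Z)\ge h_\varnothing-\varepsilon\rho-2\xi,
\tag{3}
\]
\[
I(X;Y\mid Z)\le(1+\varepsilon)d_\varnothing+\varepsilon^2\rho+3T\xi .
\tag{4}
\]

**Proof.** Let
\[
A_s=H_{P_s}(X\mid W),\qquad B_s=I_{\bar P_s}(X;Y\mid W)
\]
be the true values for the quantizer \(P_s\). Write \(\iota_{s,v}=I_{\Pi_{s,v}}(Y;V\mid X,W)\ge0\). Computing under \(\Pi_{s,v}\) and using the three marginals in (C3), we get
\[
B_s-B_{sv}=I(Y;V\mid W)\le I(X,Y;V\mid W)=A_s-A_{s[v]}+\iota_{s,v}.
\tag{5}
\]

*Choice of the recipes.* Put \(\lambda_j=(1+\varepsilon)^j\) and \(\delta=(\rho+\xi)/K\). By (C4), \(\delta\ge0\). We define procedures \(E_0,\dots,E_T\), each of which takes a recipe and returns an extension of it.

Let \(E_0(s)=s\star\). For \(j\ge1\), the procedure \(E_j\) computes \(E_{j-1}(s)=sv\) and tests whether
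\[
A_s-A_{s[v]}>\lambda_j\,(h_s-h_{s[v]})+\delta .
\tag{6}
\]
If (6) holds, it replaces \(s\) by \(s[v]\) and repeats. Otherwise it returns \(s\).

We check that \(E_T(\varnothing)\) terminates and uses only recipes of size at most \(N\). The gap \(A_s-h_s\) equals \(\rho\) at \(\varnothing\), and it is always at least \(-\xi\). Since \(\lambda_j\ge1\) and \(h_{s[v]}\le h_s\), each replacement lowers the gap by more than \(\delta\). Every call starts at a recipe obtained from \(\varnothing\) by replacements, so every call makes fewer than \(K\) replacements of its own. By induction on \(j\), a call \(E_j(s)\) uses only recipes of size at most
\[
|s|+K\big((2K)^{j-1}+1\big)\le|s|+(2K)^j .
\]

Set \(s_{T+1}=\varnothing\) and \(s_j=E_j(s_{j+1})\) for \(j=T,\dots,0\). All these recipes occur during the computation of \(E_T(\varnothing)\). We abbreviate \(A_{s_j}\) to \(A_j\), and similarly for \(B\), \(h\) and \(d\).

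Summing (6) over the replacements that lead from \(s_{j+1}\) to \(s_j\) gives
\[
A_{j+1}-A_j\ge\lambda_j(h_{j+1}-h_j),\qquad1\le j\le T .
\tag{7}
\]
When \(E_j\) returned \(s=s_j\), the test failed for the recipe \(v\) with \(sv=s_{j-1}\). By (5), the failure of (6), and (C5),
\[
\begin{aligned}
B_j-B_{j-1}&\le\lambda_j\big(h_s-h_{s[v]}+\iota_{s,v}\big)+\delta\\
&\le\lambda_j(d_j-d_{j-1}+\xi)+\delta,\qquad1\le j\le T .
\end{aligned}
\tag{8}
\]

*Averaging.* The law of \(J\) is chosen to cancel the factors \(\lambda_j\) in (7) and (8). By (C2), \(B_0=d_0=0\). Since \(\mathbb P(J\ge j)=(1+\varepsilon)/\lambda_j\) and \(\mathbb EJ\le2/\varepsilon\),
\[
I(X;Y\mid Z)=\sum_{j=1}^T\mathbb P(J\ge j)(B_j-B_{j-1})
\le(1+\varepsilon)(d_T+T\xi)+\frac{2\delta}{\varepsilon}.
\]
Here \(d_T\le d_\varnothing\) and \(2\delta/\varepsilon\le\varepsilon^2(\rho+\xi)\), which proves (4).

Since \(\mathbb P(J\ge j+1)=1/\lambda_j\) for \(j<T\), (7) and (C4) give
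\[
H(X\mid Z)=A_1+\sum_{j=1}^{T-1}\frac{A_{j+1}-A_j}{\lambda_j}\ge A_1+h_T-h_1\ge h_T-\xi .
\]
Finally, (7) with \(j=T\) gives
\[
(\lambda_T-1)(h_\varnothing-h_T)\le\rho-(A_T-h_T)\le\rho+\xi .
\]
As \(\lambda_T-1\ge1/\varepsilon\), we have \(h_T\ge h_\varnothing-\varepsilon(\rho+\xi)\), and (3) follows. ∎

**Remark.** For fixed \(\varepsilon\), there are only a bounded number of choices of \((s_1,\dots,s_T)\). An algorithm can evaluate all the resulting quantizers to accuracy \(\xi\), so it never has to decide (6) exactly.

## 4 Approximation of optimal quantizers

**Definition.** A pair \((R,D)\) is *achievable* if some quantizer \(U\) has \(I(X;U)\le R\) and \(I(X;Y\mid U)\le D\). For \(\beta>0\), let
\[
F(\beta)=\inf_U\ \big\{I(X;U)+\beta\,I(X;Y\mid U)\big\}.
\]

The objective of [TPB99], namely \(I(X;U)-\beta I(Y;U)\), differs from this one by the constant \(\beta I(X;Y)\).

**Theorem 4.1.** Fix \(\varepsilon\in(0,1)\). The alphabet sizes \(n\) and \(k\) are part of the input.

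(a) For each fixed rational \(\beta>0\), a deterministic polynomial-time algorithm outputs the matrix of a quantizer \(Z\) with
\[
I(X;Z)+\beta I(X;Y\mid Z)\le(1+\varepsilon)F(\beta).
\]

(b) There is a randomized algorithm that also takes rationals \(R,D\ge0\) and \(\eta\in(0,1)\), and runs in time polynomial in the input length and \(1/\eta\). If \((R,D)\) is achievable, then with probability at least \(2/3\) it outputs the matrix of a quantizer \(Z\) with
\[
I(X;Z)\le(1+\varepsilon)R+\eta,\qquad I(X;Y\mid Z)\le(1+\varepsilon)D+\eta .
\]

The proof is in the appendix. Part (a) follows directly from §3. For (b), the term \(\varepsilon^2\rho\) in (4) is too large when \(D\) is much smaller than \(R\). We remove it by applying the program to a batch of about \(\varepsilon R/D\) labels.

The degree of the polynomial in (b) is \(\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))\), so the algorithm is not a practical one. Some superpolynomial dependence on \(1/\varepsilon\) is unavoidable in (a) unless P = NP.

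**Proposition 4.2.** It is NP-hard to approximate \(F(2)\) within a factor \(1+n^{-3}\), even when \(X\) is uniform.

## 5 Consequences for detection, quantization and norms

**Example (testing against independence).** A sensor observes i.i.d. copies of \(X\) and transmits at rate \(R\). A fusion center observes the copies of \(Y\) and tests the given joint law against independence. The best type II error exponent is
\[
\theta(R)=\max\{I(Y;Z):I(X;Z)\le R\}
\]
[AC86]. For fixed \(\varepsilon<1/2\), Theorem 4.1(b) yields, with probability at least \(2/3\), a quantizer that meets the rate constraint exactly and has
\[
I(Y;Z)\ge\theta(R)-3\varepsilon I(X;Y)-2\eta .
\]

If \(R\le\eta\), a constant quantizer suffices. Otherwise run the algorithm with additive error \(\varepsilon\eta/2\) for each \(D\) in a grid of mesh \(\eta\). The run at the smallest achievable grid point has rate at most \((1+3\varepsilon/2)R\). Its information is at least \(\theta(R)-\varepsilon I(X;Y)-7\eta/4\).

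Among the outputs whose rate is numerically certified to be at most \((1+2\varepsilon)R\), choose the most informative one, to accuracy \(\eta/4\). Then erase its output independently with probability \(2\varepsilon\). This multiplies both mutual informations by \(1-2\varepsilon\), which gives the claim.

**Example (deterministic quantizers).** Suppose that a quantizer must be a function \(q\), and that its cost is the entropy \(H(q(X))\), as in [SS17]. Given a kernel \(Q\), draw independent standard exponentials \(e_z\) and set
\[
q(x)=\arg\min_z e_z/Q(z\mid x).
\]
By the strong functional representation lemma [LE18], \((X,q(X))\) has the law of \((X,Z)\), and the entropy of \(q(X)\) given the exponentials is at most \(I(X;Z)+\log(1+I(X;Z))+O(1)\). Conditioning on the exponentials can only reduce \(H(Y\mid Z)\).

Apply this to a successful output of Theorem 4.1(b), run with \(\varepsilon/2\). In expectation over the exponentials, the function \(q\) has entropy at most \((1+\varepsilon)R+O(\log(2/\varepsilon))\) and loses information at most \((1+\varepsilon)D+\eta\). This holds for every achievable \((R,D)\), including those attained by deterministic quantizers.

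**Example (other surrogates).** If the Bayes risk of \(\Phi\) is a positive multiple of Shannon entropy plus an affine function, then its excess risk is a multiple of \(I(X;Y\mid Z)\). So Theorem 4.1 covers the universal equivalence class of the logarithmic loss.

It also covers some losses outside that class. The one-versus-all logistic loss, with unconstrained scores, has excess risk \(k\,I(X;Y'\mid Z)\). Here \(Y'=(C,\mathbf 1\{Y=C\})\), and \(C\) is uniform on \(\mathcal Y\) and independent of everything else. Part (b) applies with \(Y'\) as the label.

When \(P_\varnothing\) is left free, the program optimizes over the law of \(X\). By the usual duality between entropy inequalities and norm inequalities [CC09], this has the following consequence.

**Corollary 5.1.** Fix \(r\ge2\), rationals \(p_1,\dots,p_r\ge1\), and \(\varepsilon>0\). For a tensor \(M\) with nonnegative rational entries indexed by \(\{1,\dots,n\}^r\), let
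\[
\|M\|=\max_{\|u_1\|_{p_1},\dots,\|u_r\|_{p_r}\le1}\ \sum_xM_x\prod_{i=1}^ru_i(x_i).
\]
A deterministic polynomial-time algorithm finds feasible vectors of value at least \(n^{-\varepsilon}\|M\|\).

For \(r=2\), this includes the hypercontractive norms \(\|M\|_{p\to q}\) with \(p<q\). The known algorithm for computing these norms of nonnegative matrices to arbitrary precision requires \(p\ge q\) [BV11]. For \(p_i=2\), the problem is equivalent, up to a factor depending on \(r\), to maximizing a form of degree \(r\) with nonnegative coefficients on the sphere. The best previous polynomial-time ratio known to us for that problem is \(O(n^{r/4-1/2})\) [BGG+17].

## Appendix A

**Proof of Lemma 2.1.** By the chain rule, \(I(X;Y^m\mid W)\) is the sum of the \(m\) terms
\[
H(Y_i\mid W,Y^{i-1})-H(Y\mid X).
\]
They are nonincreasing in \(i\), because the labels are exchangeable given \(W\) and conditioning reduces entropy. The first equals \(I(X;Y\mid W)\), and the last equals \(I(X;Y\mid W,Y^{m-1})\). ∎

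**Proof of Lemma 2.2.** For \(g\ge0\) on \(\mathcal X\), let
\[
\operatorname{Ent}_\nu(g)=\mathbb E_\nu[g\log g]-\mathbb E_\nu g\,\log\mathbb E_\nu g .
\]
This functional is positively homogeneous, and it lies in \([0,b]\) when \(0\le g\le b\). For \(0\le g\le n\), changing \(\nu\) to \(\nu'\) changes it by \(O(n^2\|\nu-\nu'\|_1^{1/2})\).

Put \(\mu(z)=n^{-1}\sum_xQ(z\mid x)\) and \(L_z(x)=Q(z\mid x)/\mu(z)\in[0,n]\). Then
\[
\mathbb E_{z\sim\mu}L_z(x)=1,\qquad \mathbb E_{z\sim\mu}\operatorname{Ent}_\nu(L_z)=I_\nu(X;Z).
\tag{9}
\]
Let \(\zeta=\gamma/(n+3)\), and draw \(z_1,\dots,z_S\) independently from \(\mu\). The simplex has an \(\ell_1\)-net of radius \(c\zeta^2/n^4\), for a small constant \(c\), whose size has logarithm \(O(n\log(n/\zeta))\). Apply Hoeffding's inequality and a union bound over this net and over \(x\). For some \(S\) polynomial in \(n/\zeta\), with probability at least \(9/10\), the empirical versions of (9) are accurate to \(\zeta\) for all \(x\) and all \(\nu\).

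On this event, set
\[
\widetilde Q(i\mid x)=\frac{L_{z_i}(x)}{(1+\zeta)S},\qquad1\le i\le S.
\]
Give the remaining mass, which lies in \([0,2\zeta]\), to a symbol \(0\). Then
\[
I_\nu(X;\widetilde Z)=\frac1{(1+\zeta)S}\sum_{i=1}^S\operatorname{Ent}_\nu(L_{z_i})+\operatorname{Ent}_\nu\big(\widetilde Q(0\mid\cdot)\big).
\]
This differs from \(I_\nu(X;Z)\) by at most \(\zeta+\zeta\log n+2\zeta\le\gamma\). ∎

**Proof of Lemma 3.1.** For fixed \(N\), there are a bounded number of recipes and \(O(kn^{N+1})\) scalar variables. The constraints to be met exactly define a rational polytope of polynomial description length. By (1), each constraint in (C4) and (C5) bounds a linear function by a conditional entropy.

Extend conditional entropy homogeneously to nonnegative arrays, where it remains concave. Evaluate it after adding \(\zeta>0\) to every entry. With \(\log(1/\zeta)\) polynomial in the input length and \(\log(1/\xi)\), this changes each value by at most \(\xi/4\). The modified functions are concave and Lipschitz on the polytope, and their values and gradients can be computed to any polynomial number of bits.

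The ellipsoid method [GLS88], applied in the affine hull of the polytope, minimizes the largest constraint violation to accuracy \(\xi/4\). Added linear inequalities are included in this maximum. A linear objective is handled by bisection on its value. ∎

**Proof of Theorem 4.1.** (a) If \(X\) and \(Y\) are independent, output a constant. Otherwise, data processing gives \(I(X;U)+I(X;Y\mid U)\ge I(X;Y)\), so
\[
F(\beta)\ge\min(1,\beta)\,I(X;Y).
\]
By Pinsker's inequality and the rationality of the input, \(\log(1/F(\beta))\) is bounded above by a polynomial in the input length.

Choose a rational \(\varepsilon'\) with \(0<\varepsilon'\le\min(\varepsilon/3,1/\beta)\), and use it in (2). Fix \(P_\varnothing\) to be the law of \(X\). Proposition 3.2 and Lemma 3.1 give a \(\xi\)-feasible point with \(\rho+\beta d_\varnothing\le F(\beta)+\xi\). By Proposition 3.3,
\[
\begin{aligned}
I(X;Z)+\beta I(X;Y\mid Z)&\le(1+\varepsilon')(\rho+\beta d_\varnothing)+\beta\varepsilon'^2\rho+O(\xi)\\
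&\le(1+2\varepsilon')F(\beta)+O(\xi),
\end{aligned}
\]
where the constants depend only on \(\beta\) and \(\varepsilon\). An exponentially small \(\xi\) makes the last term at most \(\varepsilon'F(\beta)\).

(b) Take \(\varepsilon\) rational. Add the inequalities \(h_\varnothing\ge H(X)-R\) and \(d_\varnothing\le D\) to the program. For any label alphabet, any achievable \((R,D)\) and any \(\gamma>0\), the same three results then produce a quantizer \(W\) with
\[
I(X;W)\le(1+\varepsilon)R+\gamma,\qquad I(X;Y\mid W)\le(1+\varepsilon)D+\varepsilon^2R+\gamma .
\tag{10}
\]

We may assume \(R\le\lceil\log n\rceil\). Put \(\eta'=\eta/5\), and increase both \(R\) and \(D\) by \(\eta'\). Let
\[
m=\lceil\varepsilon R/D\rceil,\qquad\gamma=\varepsilon\eta'/4 .
\]
Then \(m\) is polynomially bounded and \(4\gamma\le\varepsilon\min(R,D)\).

Apply Lemma 2.2, with accuracy \(\gamma\), to the kernel from \(X\) to \(Y^m\). This gives a new label \(\widetilde Y\) with an alphabet of polynomial size. By Lemma 2.1, the pair \((R,mD+\gamma)\) is achievable for \(\widetilde Y\).

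Apply (10) to this instance, and use the guarantee of Lemma 2.2 to return to \(Y^m\). We obtain \(W\) with \(I(X;W)\le(1+2\varepsilon)R\) and
\[
I(X;Y^m\mid W)\le(1+\varepsilon)(mD+\gamma)+\varepsilon^2R+2\gamma\le(1+3\varepsilon)mD .
\tag{11}
\]
The last step uses \(\varepsilon R\le mD\).

Let \(Z=(W,Y^{m-1})\), with the labels simulated from \(X\). By Lemma 2.1 and (11),
\[
I(X;Y\mid Z)\le(1+3\varepsilon)D .
\]
If \(m=1\), then \(Z=W\). If \(m\ge2\), then \(mD\le2\varepsilon R\), so (11) gives \(I(X;Y^{m-1}\mid W)\le8\varepsilon R\). In both cases,
\[
I(X;Z)\le(1+10\varepsilon)R .
\]

Finally, apply Lemma 2.2 to \(Z\), with accuracy \(\eta'\), to get an explicit matrix. The rate changes by at most \(\eta'\). Since \(I(Y;Z)=I(X;Z)-I(X;Z\mid Y)\), the lost information changes by at most \(2\eta'\). The two applications of the lemma both succeed with probability at least \(4/5\). Replacing \(\varepsilon\) by \(\varepsilon/10\), and accounting for the initial increase of \(R\) and \(D\), proves the claim. ∎

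**Proof of Proposition 4.2.** We reduce from deciding whether a graph \(G_0\), with at least one edge, has a clique of size \(t\ge4\). For each edge \(e\) of \(G_0\), add \(t-3\) new vertices that form a clique \(C_e\) of size \(t-1\) with the endpoints of \(e\). The resulting graph \(G\) has a \(t\)-clique exactly when \(G_0\) does. Its \(n\) edges are partitioned by the cliques \(C_e\), each of which has \(b=\binom{t-1}2\) edges.

Let \(X\) be a uniform edge of \(G\), and let \(Y\) be a uniform endpoint of \(X\). For a law \(\nu\) on edges, let \(c\) be the law of the endpoint and put \(\Psi(\nu)=H(\nu)-2H(c)\). If \(\nu_U\) is the law of \(X\) given \(U\), then
\[
F(2)=\log(n/4)-\sup_U\mathbb E\,\Psi(\nu_U).
\]

Put \(\psi_j=\log\frac{j-1}{2j}\). This is the value of \(\Psi\) at the uniform law on the edges of a \(j\)-clique. The Motzkin–Straus theorem [MS65] states that \(\sum_{uv\in E(G)}c_uc_v\le\frac{\omega-1}{2\omega}\) for every probability vector \(c\), where \(\omega\) is the clique number. By Jensen's inequality,
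\[
\Psi(\nu)=\sum_{uv}\nu(uv)\log\frac{c_uc_v}{\nu(uv)}\le\psi_\omega .
\]
So if there is no \(t\)-clique, then \(F(2)\ge F_0\), where \(F_0=\log(n/4)-\psi_{t-1}\le\log n\).

Now suppose that \(G_0\) has a \(t\)-clique \(C\). Put \(\tau=1/(2(t-1)^2)\), so that \(\psi_t-\psi_{t-1}\ge2\tau\). Let \(U\) report the clique \(C_e\) that contains \(X\), except that an edge of \(C\) is sent to a new symbol with probability \(\tau\). Compared with \(\psi_{t-1}\), the new symbol raises \(\mathbb E\Psi(\nu_U)\) by at least \(2\binom t2\tau^2/n\).

Each of the \(\binom t2\) affected symbols \(C_e\) has probability \((b-\tau)/n\). Its conditional law \(\nu\) has \(\chi^2\)-divergence \((b-1)\tau^2/(b-\tau)^2\) from the uniform law on \(C_e\). Relative entropy is at most \(\chi^2\), and \(H(c)\le\log(t-1)\), so
\[
\Psi(\nu)\ge\psi_{t-1}-\frac{(b-1)\tau^2}{(b-\tau)^2}.
\]
Each such symbol therefore lowers the expectation by at most \(\tau^2/n\). Using \(n\ge b\ge t^2/6\), we conclude that
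\[
F(2)\le F_0-\binom t2\frac{\tau^2}{n}\le F_0-\frac1{48n^2}.
\]
For large \(n\), the two cases differ by a factor greater than \(1+n^{-3}\). ∎

**Proof of Corollary 5.1.** Assume \(M\ne0\) and \(n\ge2\), and let \(\mathcal X\) be the support of \(M\). For \(X=(X_1,\dots,X_r)\sim\nu\), put
\[
\Psi(\nu)=H(X)+\mathbb E\log M_X-\sum_iH(X_i)/p_i .
\]
We may take \(u_i=c_i^{1/p_i}\) for probability vectors \(c_i\). The Gibbs variational formula gives
\[
\log\sum_xM_x\prod_ic_i(x_i)^{1/p_i}
=\max_\nu\Big\{H(X)+\mathbb E\log M_X+\sum_i\frac{\mathbb E\log c_i(X_i)}{p_i}\Big\}.
\]
For a given \(\nu\), the best \(c_i\) are its marginals. Hence \(\log\|M\|=\max_\nu\Psi(\nu)\), and the marginals of any \(\nu\) give vectors of value at least \(e^{\Psi(\nu)}\).

Let \(\beta=\sum_i1/p_i\le r\). Choose an index \(C\), independent of \(X\), with \(\mathbb P(C=i)=1/(\beta p_i)\), and let \(Y=(C,X_C)\). Then
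\[
\Psi(\nu)=H(\nu)-\beta I_\nu(X;Y)+\mathbb E_\nu\log M_X .
\]
Use a small rational \(\varepsilon'\) in (2), leave \(P_\varnothing\) free, and maximize the linear objective
\[
h_\varnothing-\beta d_\varnothing+\mathbb E_{P_\varnothing}\log M_X .
\]
By Proposition 3.2, with \(U\) constant, the optimum is at least \(\log\|M\|\). Both \(\rho\) and \(d_\varnothing\) are \(O(r\log n)\). For \(\xi\) small enough, Lemma 3.1 and Proposition 3.3 therefore give a quantizer \(Z\) whose conditional laws \(\nu_Z\) satisfy
\[
\mathbb E\,\Psi(\nu_Z)=H(X\mid Z)-\beta I(X;Y\mid Z)+\mathbb E_{P_\varnothing}\log M_X
\ge\log\|M\|-O(r^2\varepsilon'\log n).
\]
The range of \(Z\) has polynomial size, so we can select the best \(\nu_z\). Taking \(\varepsilon'\) to be a small multiple of \(\varepsilon/r^2\) completes the proof. ∎
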